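# Elastic invariance and spectral complexity: an all-or-nothing law

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed that spectral complexity bounds would become informative if they accounted for the invariance of convolutional networks to translations and elastic deformations. We determine what these invariances are worth. Let $\rho$ be the margin-normalized product of spectral norms, and require the margin to hold on every deformation of distortion at most $K$. There is a single transition, at $\rho\asymp\sqrt K$. Below it, networks of any size shatter only $O(\rho)$ grayscale images, at every resolution, and cannot separate two images that share a gray level. Above it, translation-invariant $3\times3$ convolutional networks shatter exponentially many images in the number of pixels. Within a factor $\sqrt{\log K}$ of the threshold, networks with $P$ weights already shatter $P^{1-\eta}$ images for any $\eta>0$, so parameter counting is essentially tight. The main geometric tool is an optimal bound on how far a bi-Lipschitz map can compress an arbitrary measurable set.

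## 1 Introduction

Spectral margin bounds for deep networks have two factors: a product of spectral norms, and a sum of stable ranks that grows with the network (Bartlett et al., 2017; Neyshabur et al., 2018). The second factor cannot be dropped in general (Vardi et al., 2022). Pitas et al. (2019) argued that it amounts to a parameter count. They observed that convolutional networks (CNNs) of equal spectral complexity generalize differently when the data contain translations or elastic deformations, and they called for bounds that use these invariances.

**What invariance might buy.** Existing theory rewards invariance according to the number of transformations (Sokolić et al., 2017; Bietti et al., 2021). An image with $N$ pixels has only $N$ translates, but it has exponentially many elastic deformations. Deformations are therefore the natural candidate for removing the size factor. This leads to the question:

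*If a network is invariant to elastic deformations of the data, how much capacity do its spectral norms still allow?*

**Contributions.** We locate the threshold up to an absolute constant.

- *Invariance forces spectral complexity up.* Every network that separates the $K$-deformations of two images with a common gray level has $\rho\ge\sqrt K/3$. Slightly below this value we prove a generalization bound free of width, depth and resolution.
- *A constant factor higher, the curse of dimensionality is present in full.* At $\rho=C\sqrt K$, invariant CNNs shatter $\exp(N/K^{O(1)})$ images.
- *Finite networks behave the same way.* At $\rho=C\sqrt{K\log K}$, invariant CNNs shatter almost as many images as they have weights.

Elastic invariance thus removes the size factor only when, up to a constant in $\rho$, it also makes the classifier trivial.

## 2 Spectral complexity under deformations

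An image is $x\in[-1,1]^{n\times n}$, viewed as a function on the torus $(\mathbb R/n\mathbb Z)^2$ that is constant on pixels. Put $N=n^2$ and $B=n$, so that $\|x\|_2\le B$. We write $\|x\|=\|x\|_2/B$ for the root-mean-square norm. Areas are fractions of the torus, $\log$ has base 2, and $c,C$ denote positive absolute constants.

Let $\mathcal E_K$ be the set of bijections $\varphi=\mathrm{id}+\tau$ of the plane, with $\tau$ periodic, such that $\varphi$ and $\varphi^{-1}$ are $K$-Lipschitz. This is the usual model of elastic deformation (Simard et al., 2003; Mallat, 2012). The set contains all translations and is closed under composition with them. Its members change areas by a factor of at most $K^2$. The deformed image $x^\varphi$ consists of the pixel averages of $x\circ\varphi$.

For a ReLU network $f$, with biases allowed, let $\Lambda(f)=\prod_l\|W_l\|_2$, including the read-out. We say that $f$ has *complexity at most $\rho$ at margin $\gamma$* if
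$$B\Lambda(f)/\gamma\le\rho .$$
The spectral complexity $R_{\mathcal W}$ of Pitas et al. is at least $\Lambda(f)$. Our upper bounds use only the inequality $|f(x)-f(x')|\le\rho\gamma\|x-x'\|$, so they cover every architecture. Our lower bounds use *invariant CNNs*: circular $3\times3$ convolutions and ReLUs, followed by global average pooling and a linear unit.

For labels $y\in\{\pm1\}$, let $L_0(f)=\mathbb P[yf(x)\le0]$. Define the augmented margin loss and the invariance defect by
$$\hat L_{\gamma,K}(f)=\frac1m\sum_{i=1}^m\mathbf 1\{\exists\varphi\in\mathcal E_K:\ y_if(x_i^\varphi)\le\gamma\},$$
$$I_K(f)=\mathbb P\,[\exists\varphi\in\mathcal E_K:\ \operatorname{sign}f(x^\varphi)\ne\operatorname{sign}f(x)].$$

Images $x_1,\dots,x_M$ are *$(K,\rho)$-shattered* if every labelling is fitted with $\hat L_{\gamma,K}=0$ by some network of complexity at most $\rho$ at margin $\gamma$. Let $S(n,K,\rho)$ be the largest such $M$.

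**Theorem 2.1 (All-or-nothing law).** *There are absolute constants $K_0,C$ such that for all $K\ge K_0$ and all $n$:*

*(a) if $\rho\le\sqrt K/12$, then $S(n,K,\rho)\le\lceil4\rho\rceil$;*

*(b) if $\rho\ge C\sqrt K$, then $S(n,K,\rho)\ge2^{\lfloor n/K^{19}\rfloor^2}$.*

A volume argument gives $S\le(1+\rho)^N$ without any invariance. So in case (b), $\log S=\Theta(N)$ for fixed $K$ and $\rho$. For $K<K_0$, part (b) applies with $K_0$ in place of $K$. We assume $K\ge K_0$ from now on.

**Earlier work.** Sokolić et al. (2017) and Zhu et al. (2021) express the benefit of invariance through covering numbers modulo the transformations. Bietti et al. (2021) model deformations as sets of permutations. They obtain gains governed by the size of the set, in fixed dimension as the sample size grows. Behboodi and Cesa (2024) give norm-based bounds for shallow equivariant networks, and Dirksen et al. (2026) study memorization by invariant CNNs. Chen et al. (2022) classify deformations of two fixed templates. Singla et al. (2021) show that shift invariance can shrink margins. To our knowledge, no earlier result locates the threshold in Theorem 2.1.

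## 3 Invariance forces spectral complexity

Call a gray level $a\in[-1,1]$ *present* in $x$ if $|x-a|\le K^{-1/2}$ on at least a fraction $C_0\log K/K$ of the pixels. Here $C_0$ is the constant of Theorem 3.3 below. The pixels may be arranged in any way.

**Theorem 3.1 (Price of invariance).** *Suppose some gray level is present in both $x$ and $x'$. If $f(x^\varphi)\ge\gamma$ and $f(x'^{\,\varphi})\le-\gamma$ for all $\varphi\in\mathcal E_K$, then*
$$B\Lambda(f)/\gamma\ \ge\ \sqrt K/3 .$$

This holds for each individual network and each such pair of images. A more invariant network must therefore pay more in a spectral bound.

**Theorem 3.2 (Generalization bound).** *Let $\rho\le\sqrt K/12$. For every distribution, with probability at least $1-\delta$ over $m$ samples, every $f$ of complexity at most $\rho$ at margin $\gamma$ satisfies*
$$L_0(f)\le\hat L_{\gamma,K}(f)+I_K(f)+\sqrt{\frac{2\lceil4\rho\rceil+\ln(1/\delta)}{2m}} .$$

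This is a bound of the kind Pitas et al. asked for. It uses invariance, and it contains no stable rank, width, depth or resolution. Theorem 3.1 shows how few problems it can cover.

### 3.1 Proof outline of Theorems 3.1 and 3.2

Both theorems follow by enlarging the pixels of one gray level until they fill almost the whole image.

**Previous results.** Basu et al. (2014) proved that a measurable subset of the square can be expanded to nearly full measure by a bi-Lipschitz map whose constant depends only on the two measures. Related stretching maps appear in Fischer and Kneuss (2014). To locate the threshold we need the optimal dependence on the leftover area.

**New result.**

**Theorem 3.3 (Optimal compression).** *If a measurable subset $G$ of the torus has area at least $C_0\log K/K$, then some $\Phi\in\mathcal E_K$ satisfies $|\Phi(G^c)|\le2/K$. If $G$ is a vertical stripe, every $\Phi\in\mathcal E_K$ has $|\Phi(G^c)|\ge(1-|G|)/K$.*

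We take a potential that is harmonic outside $G$ and pass to a convex envelope. As in the Alexandrov–Bakelman–Pucci argument (Caffarelli and Cabré, 1995), the Hessian determinant of the envelope is supported on the contact set. Its gradient therefore collapses nearly all of $G^c$. Adding $\mathrm{id}/K$ makes the gradient invertible. Appendix A gives the proofs.

## 4 Capacity above the threshold

### 4.1 Networks of arbitrary size

**Theorem 4.1.** *Invariant CNNs $(K,C\sqrt K)$-shatter a set of $M=2^{\lfloor n/K^{19}\rfloor^2}$ images.*

Consider the uniform distribution on these images, with any labels. For every sample of size $m\le M/2$, some invariant CNN of complexity $C\sqrt K$ has
$$\hat L_{\gamma,K}(f)=0,\qquad I_K(f)=0,\qquad L_0(f)\ge\tfrac12 .$$
It is obtained by fitting the observed labels and flipping the others. So Theorem 3.2 cannot be extended by more than a constant factor in $\rho$.

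If the labels are drawn at random, every learning algorithm has expected error at least $1/4$ at this sample size. This remains true if the algorithm knows the invariance and has unlimited augmentation.

### 4.2 Networks of bounded size

**Theorem 4.2.** *For every $K\ge K_0$ and $\eta>0$ there are infinitely many $M$ with the following property. Some $M$ images of side $O_{K,\eta}(\log M)$ are $(K,C\sqrt{K\log K})$-shattered by invariant CNNs with at most $M^{1+\eta}$ weights.*

Parameter counting gives bounds of order $\sqrt{P/m}$ for norm-bounded CNNs with $P$ weights, up to logarithms (Long and Sedghi, 2020). By Theorem 4.2, perfect elastic invariance on the data does not allow $P$ to be replaced by any smaller power of $P$.

### 4.3 Proof outline of Theorems 4.1 and 4.2

A deformation can shrink an area by $K^2$, so an area argument alone would not reach the threshold. We use the fact that a deformed horizontal line still winds around the torus. It must cross every vertical stripe, and it can shorten each crossing only by a factor $K$. We therefore write information in stripes.

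A *word* is a string of $U$ bits. Its *texture* is the function $X:[0,U)\to[-1,1]$ whose value on $[j,j+1)$ encodes the pair ($j\bmod4$, bit $j$). The encoding uses eight gray levels spaced at least $1/4$ apart.

**Lemma 4.3 (Words).** *There is an absolute $\beta>0$ with the following property. If $T,U\ge3$ and the integer $\ell$ satisfies $\ell\ge5\log(TU)$, then there are $T$ words such that, for the textures $X,Y$ of any two distinct ones and all $K$-Lipschitz $a,b:[t_0,t_1]\to[0,U)$ with $a(t_0)\in\mathbb Z$ and $a(t_1)=a(t_0)+\ell$,*
$$|\{t:X(a(t))\ne Y(b(t))\}|\ge\beta\ell/K .$$

We tile images with these words according to an outer code. This follows the concatenation method for insertion and deletion errors (Schulman and Zuckerman, 1999).

The next lemma converts distance into margin. Call a map on a bounded set *realizable* if it is computed by a ReLU network whose weight matrices all have spectral norm at most 1.

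**Lemma 4.4 (Separation).** *There is an absolute $c_1>0$ with the following property. Let $0<\delta\le1$. Let $A_1,\dots,A_T$ be subsets of the unit ball of $\mathbb R^D$ whose union is covered by $\mathcal N$ balls of radius $c_1\delta$. Then there is a realizable map $F$ from the unit ball to $\mathbb R^T_{\ge0}$, with $\|F\|_2\le1$, such that for every $z\in A_t$:*

- *$F_{t'}(z)=0$ for all $t'\ne t$;*
- *$F_t(z)\ge c_1\delta$ if $z$ is at distance at least $\delta$ from every other $A_{t'}$.*

*The network has width $O(D+T+\log\mathcal N)$ and depth $\mathcal N+\mathrm{poly}(D,\log\mathcal N,1/\delta)$.*

Appendices B and C prove the lemmas, and Appendix D combines them.

## 5 Discussion

Pitas et al. found that spectral complexity does not reflect invariance. For elastic deformations, we have shown that no distribution-free refinement of the spectral bound turns that invariance into a useful size-free guarantee. An explanation of their experiments must use more, such as the statistics of natural images or the training algorithm.

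The results have limits. The constants and the exponent 19 are not optimized, and Theorem 4.2 is a factor $\sqrt{\log K}$ from the threshold. Section 3 needs worst-case deformations that compress area, whereas Section 4 applies equally to random augmentation from any subset of $\mathcal E_K$. Theorem 3.1 extends to colour images with the same proof, but we have located the transition only for grayscale images.

# Appendix: detailed proofs

## A. Below the threshold

We use three classical estimates for periodic functions (see Stein, 1970). Here $\mathcal M$ is the Hardy–Littlewood maximal operator.

- Calderón–Zygmund: $\|D^2u\|_p\le Cp\|\Delta u\|_p$ for $2\le p<\infty$.
- Hardy–Littlewood: $\|\mathcal Mu\|_p\le C\|u\|_p$ for $p\ge2$.
- Morrey, in the plane: $|u(y)-u(z)|\le C|y-z|\,(\mathcal M|\nabla u|^4)^{1/4}(z)$ for $u\in W^{1,4}_{\rm loc}$.

### Proof of Theorem 3.3

Rescale the torus to $\mathbb R^2/\mathbb Z^2$ and put $\alpha=|G|$.

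*Step 1: a potential.* Let $h(z)=|z|^2/2+h_0(z)$, where $h_0$ is periodic and $\Delta h_0=2(\mathbf 1_G/\alpha-1)$. Then $h$ is $C^1$, $\Delta h=0$ almost everywhere outside $G$, and $\|D^2h\|_p\le Cp/\alpha$.

Put $\Theta=C(\mathcal M|D^2h|^4)^{1/4}$. Morrey's inequality applied to $\nabla h$ gives, for all $y,z$,
$$h(y)\le h(z)+\nabla h(z)\cdot(y-z)+\tfrac12\Theta(z)|y-z|^2. \tag{1}$$
For $p\ge8$, the maximal inequality in $L^{p/4}$ gives $\|\Theta\|_p\le C'p/\alpha$. Take $p=8\log K$ and $C_0=16C'$. By Markov's inequality, the set $Z=\{\Theta>K\}$ has area
$$|Z|\le\left(\frac{C'p}{\alpha K}\right)^p\le2^{-p}=K^{-8}.$$

*Step 2: two envelopes.* Define
$$h^+(y)=\inf_{z\notin Z}\Big[h(z)+\nabla h(z)\cdot(y-z)+\tfrac K2|y-z|^2\Big].$$
By (1), $h^+\ge h$, with equality outside $Z$. The function $h^+-K|y|^2/2$ is concave, and $h^+-|y|^2/2$ is periodic.

Let $\bar h$ be the convex envelope of $h^+$. Then $\bar h-|y|^2/2$ is also periodic. Since $h^+$ is continuous and grows quadratically, each $y$ has a representation
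$$y=\sum_i\lambda_iy_i,\qquad\bar h(y)=\sum_i\lambda_ih^+(y_i),$$
as a convex combination of at most three points with positive weights. Translating all the $y_i$ by $\pm e$ shows that
$$\bar h(y+e)+\bar h(y-e)-2\bar h(y)\le K|e|^2 .$$
Hence $\bar h\in C^{1,1}$ and $0\preceq D^2\bar h\preceq KI$ almost everywhere.

We claim that $\det D^2\bar h=0$ almost everywhere outside $G\cup Z$. There are two cases.

- If $\bar h(y)<h^+(y)$, the combination above is nontrivial. Then $\bar h$ is affine on a segment through $y$, so its Hessian at $y$ is singular whenever it exists.
- If $\bar h(y)=h^+(y)$ and $y\notin Z$, then $\bar h(y)=h(y)$. Both functions lie in $W^{2,2}_{\rm loc}$, so their Hessians agree almost everywhere on the set where they coincide. Outside $G$ this Hessian is positive semidefinite with trace zero, and so it vanishes.

*Step 3: the map.* Let $\kappa=1/K$ and $\Phi=(1-\kappa)\nabla\bar h+\kappa\,\mathrm{id}$. This is the gradient of a function whose Hessian lies between $\kappa I$ and $KI$, and $\Phi-\mathrm{id}$ is periodic. So $\Phi\in\mathcal E_K$. Moreover,
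$$\det D\Phi=(1-\kappa)^2\det D^2\bar h+\kappa(1-\kappa)\Delta\bar h+\kappa^2 .$$
The function $\Delta\bar h$ is nonnegative and has integral 2 over the torus. Therefore
$$|\Phi(G^c)|\le K^2|Z|+2\kappa(1-\kappa)+\kappa^2\le K^{-6}+2\kappa-\kappa^2\le2/K .$$

*Optimality.* Let $G$ be a vertical stripe and $\Phi\in\mathcal E_K$. The preimage under $\Phi$ of a horizontal circle winds once around the torus horizontally, so it has length at least $1-|G|$ outside $G$. The circle thus meets $\Phi(G^c)$ in length at least $(1-|G|)/K$. Integrate over the circles. ∎

### Proof of Theorems 3.1, 3.2 and 2.1(a)

Let $a$ be present in $x$. Apply Theorem 3.3 to $G=\{|x-a|\le K^{-1/2}\}$ and put $\varphi=\Phi^{-1}$. Pixel averaging is a contraction that fixes constants, so
$$\|x^\varphi-a\|^2\le\|x\circ\varphi-a\|^2\le\frac1K+4\cdot\frac2K=\frac9K. \tag{2}$$
If $a$ is also present in $x'$, then some deformations of $x$ and $x'$ are within $6/\sqrt K$ of each other. Thus $2\gamma\le6B\Lambda(f)/\sqrt K$, which is Theorem 3.1.

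Next, cut $[-1,1]$ into $\lceil\sqrt K\rceil$ equal intervals. Let $a(x)$ be the centre of the interval that contains the most pixel values of $x$, with ties broken in a fixed order. For $K\ge K_0$, this level is present in $x$.

Now cut $[-1,1]$ into $\lceil4\rho\rceil$ equal intervals, and group images by the interval containing $a(x)$. By (2), two images in the same group have deformations within distance
$$\frac6{\sqrt K}+\frac1{2\rho}\le\frac1\rho .$$
On those deformations, $f$ differs by at most $\gamma$. A shattered set therefore has at most one image per group, which proves Theorem 2.1(a).

For Theorem 3.2 we use the partition argument of Xu and Mannor (2012). Split labelled images into $2\lceil4\rho\rceil$ classes by group and label. Call a class *bad* if it contains some $(x,y)$ with $yf(x^\varphi)\le0$ for every $\varphi$.

Then $L_0(f)$ is at most $I_K(f)$ plus the probability of the bad classes. Every training point in a bad class is counted by $\hat L_{\gamma,K}(f)$. Hoeffding's inequality and a union bound over the $2^{2\lceil4\rho\rceil}$ unions of classes complete the proof. ∎

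## B. Words and windows

### Proof of Lemma 4.3

Choose all bits independently and uniformly. Suppose that the mismatch set has measure less than $\beta\ell/K$ for some pair of words and some $a,b$.

At a matching time, $\lfloor a\rfloor-\lfloor b\rfloor=4k$ for an integer *offset* $k$, so $|a-b-4k|<1$. Between matching times with offsets $k$ and $k'$, the $2K$-Lipschitz function $a-b$ crosses $|k-k'|$ intervals of the form $[4j+1,4j+3]$. Each crossing takes time at least $1/K$, all of it mismatched. The offset therefore has total variation less than $\beta\ell$.

The function $a$ crosses $\ell$ consecutive stripes. For stripe $j$, take the time interval that ends at the first visit to $j+1$ and starts at the last earlier visit to $j$. These intervals are ordered and have disjoint interiors. Each has length at least $1/K$. So all but $\beta\ell$ of them contain a matching time in their interior.

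Consequently, for at least $(1-\beta)\ell$ of these indices $j$, bit $j$ of the first word equals bit $j-4k_j$ of the second, where the offsets $k_j$ have total variation at most $\beta\ell$.

Such a pattern is specified by the first stripe, the first offset, at most $\beta\ell$ omitted indices, and a multiset of at most $\beta\ell$ signed unit jumps. For small absolute $\beta$, there are at most $2U^22^{\ell/4}$ patterns. Conditionally on the second word, each pattern has probability at most $2^{-3\ell/4}$. The total failure probability is at most $2T^2U^22^{-\ell/2}<1$. ∎

### Mosaics

In the rest of the appendix $K$ is a large integer. Rounding $K$ up only enlarges $\mathcal E_K$.

Fix $T$ words as in Lemma 4.3, with $U=K^5\ell$. Divide the torus into $p\times p$ square *cells*, and suppose that $w=n/(pU)\ge K^7$. A *mosaic* assigns a label in $\{1,\dots,T\}$ to each cell. The cell is filled with the corresponding texture, drawn as $U$ vertical stripes of width $w$ pixels. The mosaic's image $x$ is the pixel average of this picture.

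Cut each pixel row into *windows* of $H=\lceil4\ell w\rceil$ pixels, discarding any remainder. Given a mosaic and $\varphi\in\mathcal E_K$, we use two notions.

- A pixel is *pure* if its image under $\varphi$ stays at distance at least 2 from all stripe and cell boundaries. On a pure pixel, $x^\varphi$ equals the gray level of the stripe containing that image.
- A window is *clean* if its image lies inside one cell and at most a fraction $K^{-2}$ of its pixels are impure. It inherits the label of that cell.

Let $A_t\subset\mathbb R^H$ be the set of pixel vectors, divided by $\sqrt H$, of all clean windows with label $t$, over all mosaics and deformations. For a clean window $\omega$ with label $t$, let $r(\omega)$ be the distance from its normalized vector to $\bigcup_{t'\ne t}A_{t'}$.

**Lemma B.1.** *For every mosaic and every $\varphi\in\mathcal E_K$, all but a fraction $O(K^{-2})$ of the windows are clean. If a set $\Omega$ of clean windows omits only a fraction $O(K^{-2})$ of all windows, then*
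$$\frac HN\sum_{\omega\in\Omega}r(\omega)^2\ge\frac{\beta}{256K}.$$

*Proof.* Impure pixels map into the $2K$-neighbourhood of the boundaries, which has area $O(K/w)$. So they occupy area $O(K^3/w)=O(K^{-4})$. By Markov's inequality, only a fraction $O(K^{-2})$ of the windows contain too many of them.

Windows whose image meets a cell boundary map into its $5K\ell w$-neighbourhood. They occupy area $O(K^3\ell/U)=O(K^{-2})$. This proves the first claim.

Define the *progress* $s(\omega)$ as the change in the first coordinate of $\varphi$ along the midline of $\omega$, divided by $H$. Then $|s(\omega)|\le K$. Along a complete row, this coordinate increases by exactly $n$. Hence the mean of $s$ over all windows is at least $1-KH/n\ge1-5K^{-4}$.

Compare a clean window of progress $s$ with any clean window that has a different label. Measure lengths in stripe widths. Along the first midline, $\varphi$ crosses at least $sH/(w\ell)-2$ consecutive blocks of $\ell$ stripes, in disjoint time intervals. By Lemma 4.3, the two textures disagree on at least a fraction $(\beta/K)(s-\tfrac12)$ of the midline.

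Removing the impure pixels of both windows costs at most $2K^{-2}\le\beta/(4K)$. On the remaining mismatched pixels, the values differ by at least $1/4$. Thus
$$r(\omega)^2\ge\frac{\beta}{16K}\Big(s(\omega)-\frac34\Big).$$
The mean of $(s-\tfrac34)\mathbf 1_\Omega$ over all windows is at least $\tfrac14-O(1/K)\ge\tfrac18$. The windows cover at least half of the pixels, and the second claim follows. ∎

## C. Networks with unit spectral norms

Realizable maps include affine contractions. They are closed under composition and under parallel application to disjoint coordinates. To equalize depths, note that a large bias makes a ReLU act as the identity on a bounded set. If $F$ is realizable, so is $aF(\cdot/a)$ for $a>0$, by rescaling the biases.

**Projections.** The projection onto a half-space $\{\langle\nu,z\rangle\le b\}$, with $\|\nu\|_2=1$, is realizable. Take an orthogonal matrix $O$ with first row $-\nu$, and a vector $e$ whose first entry is $b$ and whose other entries are large. The projection equals $O^\top(\mathrm{ReLU}(Oz+e)-e)$.

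**Norms.** For $k\ge6$, put $\theta_j=\pi(1-j/k)$. Project a point of the closed upper half-plane successively onto the half-planes of polar angles $[\theta_j-\pi,\theta_j]$, for $j=1,\dots,k$. Step $j$ either fixes the point, or turns it to angle $\theta_j$ and multiplies its length by at least $\cos(\pi/k)$. The point ends on the positive axis, with its length multiplied by a factor in $[1-5/k,1]$.

So $|t|$ is realizable to any accuracy, at polynomial cost. By iteration, so is the Euclidean norm of a nonnegative vector. Approximations of $|t|$ by such networks also appear in arXiv:2612.49038. A triangle wave of slope $\pm1$ on a bounded interval is a composition of shifts and absolute values, so it too is realizable to any accuracy.

### Proof of Lemma 4.4

We first embed the data near a sphere, using a variant of random features (Rahimi and Recht, 2007). Let $\chi$ be the mean-zero triangle wave with slope $\pm1$ and period $\delta$. For a standard Gaussian $g\in\mathbb R^D$ and a uniform $b\in[0,\delta]$,
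$$\mathbb E\,\chi(g\cdot z+b)\,\chi(g\cdot z'+b)=\sum_{k\ne0}|\hat\chi_k|^2\exp\!\big(-2\pi^2k^2\|z-z'\|_2^2/\delta^2\big).$$
This equals $\delta^2/48$ when $z=z'$. It is less than one hundredth of that when $\|z-z'\|_2\ge\delta/2$.

Draw $D'=C(D+\log\mathcal N)$ independent features, and put
$$\Gamma(z)_i=\frac{\chi(g_i\cdot z+b_i)}{2\sqrt{D'}},\qquad\sigma^2=\frac{\delta^2}{192}.$$
With positive probability, two things hold. The matrix with rows $g_i/(2\sqrt{D'})$ has norm at most 1. By Hoeffding's inequality, all inner products of $\Gamma$ at centres of the cover are within $\sigma^2/100$ of their means.

Thus $\Gamma$ is a contraction followed by coordinatewise triangle waves of slope $\pm1$. Replace it by a sufficiently accurate realizable approximation, and write $\xi(z)=\Gamma(z)/\sigma$. If $c_1$ is small, then for all $z,z'\in\bigcup_tA_t$:

- $\|\xi(z)\|_2^2\le1.1$;
- $|\langle\xi(z),\xi(z')\rangle|\le0.1$ if $\|z-z'\|_2\ge\delta$;
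- $\langle\xi(z),\xi(z')\rangle\ge0.8$ if $z$ and $z'$ lie in the same ball of the cover.

Call $z\in A_t$ *deep* if it is at distance at least $\delta$ from all other sets. In each ball containing a deep point, choose one such point $z_0$. Call $v=\xi(z_0)$ a *template* of its class $t$.

Start from the state $(\xi,q)=(\xi(z),0)$, with $q\in\mathbb R^T$. For each template in turn, project onto the half-space
$$\{\langle v,\xi\rangle-q_t\le\tfrac12\}.$$
Each step adds $\lambda(-v,e_t)$ for some $\lambda\ge0$. No step increases the norm, since each half-space contains the origin. The output is $F=\sigma q$. It is realizable and nonnegative, and $\|F\|_2\le\|\Gamma\|_2\le1$.

Let $z\in A_t$. We show by induction that only templates of class $t$ move the state. As long as this holds, $\xi=\xi(z)-\sum_i\lambda_iv_i$ with $\sum_i\lambda_i=q_t\le1.05$. A template $v'$ of another class then has $\langle v',\xi\rangle\le0.1+0.105<\frac12$, so it does nothing. Hence $F_{t'}(z)=0$ for $t'\ne t$.

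If $z$ is deep, let $v$ be the template from its ball, which has class $t$. Just after the corresponding projection,
$$\tfrac12\ge\langle v,\xi\rangle-q_t\ge0.8-2.1\,q_t .$$
So $q_t\ge1/7$, and $q_t$ never decreases. Thus $F_t(z)\ge\sigma/7\ge c_1\delta$. The size bounds follow from the construction. ∎

**Lemma C.1.** *If $f:[-1,1]^{n\times n}\to\mathbb R$ is realizable, then its average over all cyclic shifts is computed by an invariant CNN with all spectral norms at most 1. The number of weights grows by a constant factor plus $\mathrm{poly}(n)$.*

*Proof.* Copy the input into $N$ channels, each scaled by $1/n$. Use $n$ layers of $3\times3$ filters to give each channel a different cyclic shift. These maps are isometries, and pixel $s$ now holds $(\mathrm{shift}_sx)/n$.

Apply the layers of $f$ as $1\times1$ convolutions, with biases divided by $n$. Finally, sum over pixels and divide by $n$, which is a functional of norm 1. The result is $N^{-1}\sum_sf(\mathrm{shift}_sx)$. ∎

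The set of deformations of an image is closed under shifts, so this averaging preserves margins on it.

## D. Assembling the lower bounds

### Proof of Theorems 4.1 and 2.1(b)

Take $T=2^{K^5}$, $\ell=K^6$, $U=K^{11}$ and $p=\lfloor n/K^{18}\rfloor$. The case $p=0$ is trivial. Otherwise the conditions of Appendix B hold.

*The outer code.* Draw two label arrays $a,b$ independently and uniformly, and view them as functions on the torus. Call the pair *bad* if $a=b\circ g$ on area more than $K^{-4}$ for some $K^2$-Lipschitz map $g$ of the torus.

Put $\lambda=(2K^2+3)^2$. Describe $g$ by listing, for each cell, the cell that contains the image of its centre. Ordering the cells along a path shows that there are at most $p^2\lambda^{p^2}$ descriptions. A description confines the image of each cell to $\lambda$ specified cells.

Fix $b$ and a description. Each label of $a$ appears among the corresponding $\lambda$ labels of $b$ with probability at most $\lambda/T$, independently across cells. For a bad pair, this happens in more than $p^2/K^4$ cells. Therefore
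$$\mathbb P[\text{bad}]\le p^2\lambda^{p^2}2^{p^2}(\lambda/T)^{p^2/K^4}\le(4\lambda^22^{-K})^{p^2}<4^{-p^2}.$$
By a union bound, there are $2^{p^2}$ arrays with no bad ordered pair.

*Distance.* Let $x,x'$ be the images of two of these mosaics, and let $\varphi,\psi\in\mathcal E_K$. Apply the code property to $g=\psi\circ\varphi^{-1}$. It shows that the labels seen through $\varphi$ and $\psi$ agree on area at most $K^2\cdot K^{-4}$.

So all but a fraction $O(K^{-2})$ of the windows are clean for both deformations and carry different labels. Lemma B.1 gives
$$\|x^\varphi-x'^{\,\psi}\|^2\ge\frac\beta{256K}.$$

*The network.* Given a labelling, collect the deformations of the positive images in one set and those of the negative images in another. Divide both sets by $B$, and apply Lemma 4.4 with $\delta=\sqrt{\beta/(256K)}$.

The function $B(F_1-F_2)(\cdot/B)/\sqrt2$ is realizable and has margin at least $cB/\sqrt K$. Lemma C.1 turns it into an invariant CNN of complexity at most $C\sqrt K$. The exponent 19 in the statement absorbs the rounding of $K$. ∎

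### Proof of Theorem 4.2

Fix an integer $d$, and choose $p$ with $k=p^2\ge K^4d$. Let the prime $Q$ tend to infinity. Take $T=kQ$, $\ell=\lceil10\log Q\rceil$, $U=K^5\ell$ and $w=K^7$. For large $Q$ the conditions of Appendix B hold, and $n=pUw=O_{K,d}(\log Q)$.

*The outer code.* Identify the labels with $\{1,\dots,k\}\times\mathbb F_Q$. Each polynomial $\pi$ of degree less than $d$ defines a mosaic whose $i$-th cell has label $(i,\pi(i))$. This Reed–Solomon code gives $M=Q^d$ mosaics. The label sets $\Sigma,\Sigma'$ of two of them satisfy $|\Sigma\cap\Sigma'|<d\le K^{-4}k$.

*A shared feature map.* Let $J=\lceil\log K\rceil+1$. For $j=0,\dots,J-1$, let $F^j$ be given by Lemma 4.4 for the window sets $A_1,\dots,A_T$ and $\delta=2^{-j}$. Write $z_\omega$ for the pixel vector of an image $z$ in the window $\omega$. Define $\Psi(z)\in\mathbb R^T_{\ge0}$ by
$$\Psi_t(z)^2=\frac H{NJ}\sum_{\omega}\sum_jF^j_t\big(z_\omega/\sqrt H\big)^2 .$$

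Starting from $z/B$, this map makes $J$ copies scaled by $1/\sqrt J$, applies rescaled versions of the $F^j$ in parallel, and takes Euclidean norms. By Appendix C, a realizable map of $z/B$ computes each coordinate up to a factor in $[\frac12,1]$. We use that map and keep the name $\Psi$. Its values lie in the unit ball.

Let $z$ be a deformation of the mosaic with label set $\Sigma$. Only unclean windows contribute to coordinates outside $\Sigma$, so
$$\|\Psi(z)|_{\Sigma^c}\|_2=O(1/K). \tag{3}$$

Let $\Sigma'$ be another label set, and let $\Omega$ be the set of clean windows whose label is not in $\Sigma'$. It omits a fraction $O(K^{-2})$ of the windows. If $\omega\in\Omega$ has label $t$ and $r(\omega)\ge1/K$, then some $j$ satisfies $2^{-j}\le r(\omega)\le2^{1-j}$. For that $j$, we have $F_t^j\ge c_1r(\omega)/2$ on this window. Windows with $r(\omega)<1/K$ contribute at most $K^{-2}$ to the sum in Lemma B.1. That lemma therefore gives
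$$\|\Psi(z)|_{\Sigma\setminus\Sigma'}\|_2^2\ge\frac c{K\log K}. \tag{4}$$

*The classifier.* By (3) and (4), the features of deformations of different mosaics are at distance at least $\delta'=c'/\sqrt{K\log K}$.

By (3), the features of one mosaic lie within $O(1/K)$ of the unit ball of a $k$-dimensional subspace. They are therefore covered by $K^{O(k)}$ balls of radius $c_1\delta'$.

For any labelling, apply Lemma 4.4 to the positive and negative features, with $\mathcal N=K^{O(k)}M$. Then apply Lemma C.1, as in the previous proof. The resulting invariant CNN has complexity at most $C\sqrt{K\log K}$.

*Size.* Since $H=O_K(\log Q)$, the window sets have covers of size $(CK)^H\le Q^{C_K}$, where $C_K$ does not depend on $d$. For large $Q$, all widths are at most $Q^C$, and the depth is at most $Q^{C_K+C}+K^{O(k)}M$. The number of weights is thus at most
$$Q^{C_K'}M=M^{1+C_K'/d},$$
with $C_K'$ independent of $d$. Choosing $d\ge C_K'/\eta$ completes the proof. ∎
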